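# Online Learning with Prior Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hazan and Megiddo showed that seeing one coordinate of a linear cost in advance gives logarithmic regret, provided that the decision set is a ball and the coordinate stays away from zero. We determine what such information is worth when neither assumption is made. A learner sees $k$ linear measurements of each cost vector before choosing a point of an arbitrary convex body in $\mathbb R^n$. We prove that, up to logarithmic factors in $n$, the optimal worst-case regret over $T$ rounds is $\sqrt{nT}/k^{1/4}$ if the measurements are fixed once, $\sqrt{nT/k}$ if they are chosen anew in each round in view of the adversary, and $n/k$, independently of $T$, if they are drawn in private. In the second case we determine the regret up to a universal constant.

## 1 Introduction

Each morning a dispatcher commits to a shipping plan without knowing that day's prices. Before committing, she may ask what a few plans of her choice would cost. There are far more prices than questions, and the prices she learns need not say anything about the others. By how much can she reduce her regret?

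Hazan and Megiddo [HM07] raised the question of what such prior information is worth, and showed by an example that it can be worth a great deal. On the Euclidean ball, knowing the first coordinate of the cost vector reduces the regret from order $\sqrt T$ to order $\log T$, as long as that coordinate is bounded away from zero. The example led to the theory of *hints* [DFHJ17, BCKP20], which retains both of its ingredients: a curved decision set, and a signal that is promised to correlate with the cost.

A second line of work lets the learner *probe* the cost. Bhaskara et al. [BGI+23] obtained horizon-independent regret from one comparison of two random points per round, with a bound that depends on gradient norms. Value queries on the ball under bandit feedback are studied in [BCKP23]. The closest result to ours is due to Di Gregorio et al. [DGLR26], who obtain regret $O(n\log T)$ on every convex body from one comparison per round. These results leave open what a larger number of observations can buy.

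We answer this question for linear costs. The decision set is any convex body in $\mathbb R^n$, each cost varies by at most one over it, and the learner sees $k$ linear functionals of the cost before acting. The answer depends sharply on how the functionals are chosen. For $2\le k\le n/2$ and $T\ge n$, the optimal regret on the worst body obeys the following bounds, up to universal constants.

| Measurements | Lower bound | Upper bound |
|---|---|---|
| fixed once | $\sqrt{nT}/k^{1/4}$ | $\sqrt{nT\log n}/k^{1/4}$ |
| chosen each round, in public | $\sqrt{nT\min\{1,\log(en/k)/k\}}$ | the same |
| chosen each round, in private | $n/k$ | $(n/k)\log n$ |

Without measurements the regret is $\Theta(\sqrt{nT})$. With $k=n/2$, the three rates are roughly $n^{1/4}\sqrt T$, $\sqrt T$ and $\log n$. To our knowledge, all three tradeoffs are new. The last cannot be reached by probing $k$ points and playing the best, which leaves regret $\Omega(n/\log k)$.

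Section 3 treats fixed measurements, the setting of the example in [HM07]. Section 4 gives the algorithms for public and private measurements. Section 5 proves the lower bounds and returns to hints and probes.

## 2 Preliminaries

Let $\mathcal P\subset\mathbb R^n$ be compact and convex, with nonempty interior. Write
$$h(z)=\max_{x\in\mathcal P}z^\top x,\qquad \|c\|=\max_{x,y\in\mathcal P}c^\top(x-y),\qquad \mathcal C=\{c:\|c\|\le1\}.$$
Let $x(z)\in\mathcal P$ be a measurably chosen maximizer in the definition of $h(z)$. The norm dual to $\|\cdot\|$ has unit ball $\mathcal D=\mathcal P-\mathcal P$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B_n$ for its unit ball, and $G$ for a standard Gaussian vector. Throughout, $1\le k\le n/2$, and all implied constants are universal.

**Online linear optimization with measurements.** In round $t$ the learner picks a matrix $M_t\in\mathbb R^{k\times n}$ and the adversary picks $c_t\in\mathcal C$. The learner sees $M_tc_t$, plays $x_t\in\mathcal P$, pays $c_t^\top x_t$, and then sees $c_t$. Both sides may use everything that happened in earlier rounds. With $z_t=-(c_1+\dots+c_t)$,
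$$\mathrm{Regret}_T=\sum_{t=1}^Tc_t^\top x_t-\min_{x\in\mathcal P}\sum_{t=1}^Tc_t^\top x=\sum_{t=1}^Tc_t^\top x_t+h(z_T).$$

**Definition 1** *The measurements are* fixed *if all $M_t$ equal one matrix, chosen by the learner and known to the adversary. They are* public *if the adversary sees $M_t$ before choosing $c_t$. They are* private *if $c_t$ is chosen without access to the learner's random choices in round $t$.*

The game is invariant under affine changes of coordinates. Fixed measurements therefore amount to revealing $k$ coordinates in a basis chosen by the learner. In every model, $M_tc_t$ can be computed from the costs of $k+1$ points of $\mathcal P$.

**Tools from convex geometry.** The Gaussian width of a compact set $K$ is $w(K)=\mathbf E\max_{v\in K}v^\top G$. We use three classical results.

**Proposition 1** (Pajor and Tomczak-Jaegermann [PT86]) *There is a constant $C_0\ge2$ such that for every symmetric convex body $K\subset\mathbb R^n$ and $0\le m<n$, some subspace $E$ of codimension at most $m$ satisfies $|v|\le C_0w(K)/\sqrt{m+1}$ for all $v\in K\cap E$.*

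**Proposition 2** (Sudakov; see [Pis89]) *Every compact $K\subset\mathbb R^n$ contains a Euclidean $r$-net $\mathcal N$ with $\ln|\mathcal N|=O(w(K)^2/r^2)$.*

**Proposition 3** (Pisier [Pis89, Chapter 2]) *There is $\kappa$ with $1\le\kappa=O(\log n)$ such that for every norm $\|\cdot\|_*$ on $\mathbb R^n$ and every measurable map $f$ from $\mathbb R^n$ into its unit ball, the matrix $J=\mathbf E[f(G)G^\top]$ satisfies $\mathbf E\|JG\|_*\le\kappa$.*

**Gaussian smoothing.** For $\Sigma\succeq0$ let $\ell(\Sigma)=w(\Sigma^{1/2}\mathcal C)$, the expected dual norm of a centered Gaussian with covariance $\Sigma$. The function $\ell$ is monotone and subadditive. Since $\mathcal C$ is symmetric,
$$|\Sigma^{1/2}c|\le\sqrt{\pi/2}\;\ell(\Sigma)\qquad(c\in\mathcal C).\tag{1}$$

For $S\succ0$ let $h_S(z)=\mathbf E\,h(z+S^{1/2}G)\ge h(z)$, and let $H=\nabla^2h_S(z)$. Differentiating the Gaussian convolution gives
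$$\nabla h_S(z)=\mathbf E\,x(z+S^{1/2}G),\qquad HS^{1/2}=\mathbf E[x(z+S^{1/2}G)G^\top],\qquad \nabla_S\,h_S(z)=\tfrac12H.\tag{2}$$
Fix $x_0\in\mathcal P$. Proposition 3, applied to $f(g)=x(z+S^{1/2}g)-x_0\in\mathcal D$, shows that for all $z$ and $S$,
$$\ell(HSH)\le\kappa.\tag{3}$$

The next lemma is the $\ell$-position of Figiel and Tomczak-Jaegermann [FT79].

**Lemma 1** *For every $\beta>0$ there are coordinates in which $w(\mathcal P)=\beta n$ and $\ell(I)\le\kappa/\beta$.*

*Proof.* Since $h_S(0)$ grows like the square root of the largest eigenvalue of $S$, the function $h_S(0)-\frac\beta2\ln\det S$ attains its minimum at some $S\succ0$. By (2), $H=\beta S^{-1}$ there. After the change $c\mapsto S^{-1/2}c$, $x\mapsto S^{1/2}x$ we have $S=I$ and $H=\beta I$. Now (3) bounds $\ell(I)$, and $w(\mathcal P)=\mathbf E[x(G)^\top G]=\operatorname{tr}H=\beta n$. ∎

## 3 A first case: fixed measurements

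Fixed measurements help on every convex body, at the rate of a fourth root.

**Theorem 2** *For every $\mathcal P$ and $T$ there is a deterministic algorithm with $k$ fixed measurements and regret $O(\sqrt{nT\log n}/k^{1/4})$.*

As in compressed sensing [Don06], the learner picks any $\hat c_t\in\mathcal C$ with $M_t\hat c_t=M_tc_t$. The residual $u_t=c_t-\hat c_t$ lies in $\ker M_t$ and has $\|u_t\|\le2$. The learner then takes an optimistic step in the sense of [RS13], but of twice the usual length. With this length, the error depends on the residual alone. Write
$$\Delta F(z;v)=F(z+v)+F(z-v)-2F(z).$$

**Lemma 3** *Let $F$ be convex with $h-R\le F\le h$. If $x_t\in\partial F(z_{t-1}-2\hat c_t)$ for all $t$, then $x_t\in\mathcal P$ and*
$$\mathrm{Regret}_T\le R+\tfrac12\sum_{t=1}^T\Delta F(z_{t-1};2u_t).$$

*Proof.* An affine function with slope $x_t$ lies below $F$, hence below $h$, so $x_t\in\mathcal P$. Dropping indices, convexity gives
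$$2c^\top x\le F(z+2u)-F(z-2\hat c),\qquad 2F(z-c)\le F(z-2\hat c)+F(z-2u).$$
Adding these, $c^\top x\le F(z)-F(z-c)+\frac12\Delta F(z;2u)$. Sum over $t$ and use $F(0)\le0$ and $F(z_T)\ge h(z_T)-R$. ∎

*Proof of Theorem 2.* Use the coordinates of Lemma 1 with $\beta=1$. Proposition 1, applied to $\mathcal C$, gives a fixed matrix $M$ for which $|2u_t|\le\rho:=4C_0\kappa/\sqrt k$. Proposition 2 gives an $r$-net $\mathcal N\subset\mathcal P$ with $\ln|\mathcal N|=O(n^2/r^2)$. Put
$$F_p(z)=\max_{x\in\mathcal P}\Big\{z^\top x-\frac{|x-p|^2}{2\lambda}\Big\},\qquad F(z)=\frac1\eta\ln\Big(\frac1{|\mathcal N|}\sum_{p\in\mathcal N}e^{\eta F_p(z)}\Big).$$
Let Alg1 be the rule of Lemma 3 for this $F$. The lemma applies with $R=r^2/(2\lambda)+\eta^{-1}\ln|\mathcal N|$.

The gradient $\nabla F_p(z)$ is the projection of $p+\lambda z$ onto $\mathcal P$, so it is $\lambda$-Lipschitz. Along a line with direction $v$, the second derivative of $F$ is therefore, almost everywhere, at most $\lambda|v|^2$ plus $\eta$ times a variance of the numbers $v^\top\nabla F_p$. These numbers lie in an interval of length $\|v\|$. Hence $\Delta F(z;v)\le\lambda|v|^2+\eta\|v\|^2/4$, and
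$$\mathrm{Regret}_T\le\frac{r^2}{2\lambda}+\frac{\ln|\mathcal N|}\eta+T\Big(\frac{\lambda\rho^2}2+2\eta\Big).$$
With $r=\sqrt{n/\rho}$, $\lambda=r/(\rho\sqrt T)$ and $\eta=n/(r\sqrt T)$, this is $O(\sqrt{nT\rho})$. ∎

## 4 The general case

We now allow the measurements to follow the history.

### 4.1 An algorithm for public measurements

Put
$$\gamma=\sqrt{\min\{1,\ \ln(en/k)/k\}}.$$
We smooth $h$ with a logarithmic Laplace transform, the function behind the entropic barrier [BE15]. Its curvature at each point is the covariance of a log-concave measure, and we choose the measurements to suit that measure.

**Lemma 4** *There is a constant $C_1$ with the following property. If $Y$ is a centered random vector in $\mathbb R^n$ with a compactly supported log-concave density, then some subspace $E$ of codimension at most $k$ satisfies*
$$\|v^\top Y\|_{L_2}\le C_1\gamma\,\|v^\top Y\|_{L_\infty}\qquad(v\in E).$$

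For the uniform measure on a cube this is the upper bound of Garnaev and Gluskin [GG84]. The proof, in Appendix A, uses a third-moment bound of Letwin [Let26]. It follows the approach by which Paouris and Pathak [PP26] estimate Gelfand numbers; see also [Biz26].

Translate $\mathcal P$ so that $0\in\mathcal P$. Let $\mu_\theta$ be the probability measure on $2\mathcal D$ with density proportional to $e^{\theta^\top x}$, and define
$$\Lambda(\theta)=\ln\int e^{\theta^\top x}\,d\mu_0(x),\qquad F(z)=\min_\theta\{h(z-\beta\theta)+\beta\Lambda(\theta)\}.$$

**Algorithm Alg2.** Set $\beta=16C_1\gamma\sqrt{T/n}$. In round $t$:

- Let $\theta$ attain the minimum in $F(z_{t-1})$. Let $Y$ be the difference of two independent vectors with law $\mu_\theta$.
- Choose $M_t$ whose kernel is the subspace that Lemma 4 gives for $Y$.
- Pick $\hat c_t\in\mathcal C$ with $M_t\hat c_t=M_tc_t$, and play $x_t\in\partial F(z_{t-1}-2\hat c_t)$.

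**Theorem 5** *For every $\mathcal P$ and $T\ge n$, the regret of* Alg2 *is $O(\gamma\sqrt{nT})$.*

*Proof.* For $x\in\mathcal D$, the set $x+\mathcal D\subset2\mathcal D$ has $\mu_0$-measure $2^{-n}$ and centroid $x$. Jensen's inequality on this set gives $\Lambda(\theta)\ge\|\theta\|-n\ln2$. As $h\ge0$, the minimum defining $F$ is attained. The function $F$ is convex, and $\theta=0$ shows that $F\le h$. Since $h(z-\beta\theta)\ge h(z)-\beta\|\theta\|$, Lemma 3 applies with $R=\beta n\ln2$.

Let $z=z_{t-1}$ and $v=2u_t$. Using $\theta\pm v/\beta$ as candidates in $F(z\pm v)$ gives
$$\Delta F(z;v)\le\beta\,\Delta\Lambda(\theta;v/\beta)=\beta\ln\mathbf E\,e^{\xi},\qquad \xi=v^\top Y/\beta.$$
We have $Y\in4\mathcal D$, $\|v\|\le4$ and $v\in\ker M_t$. Lemma 4 therefore gives
$$\sigma^2:=\mathbf E\,\xi^2\le(16C_1\gamma/\beta)^2=n/T\le1.$$
A symmetric log-concave variable satisfies $\mathbf E\,\xi^{2j}\le(2j)!\,(\sigma^2/2)^j$ [KPB61]. Thus $\mathbf E\,e^\xi\le(1-\sigma^2/2)^{-1}\le e^{\sigma^2}$. The regret is at most $\beta n\ln2+\beta n/2=O(\gamma\sqrt{nT})$. ∎

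With $\gamma$ replaced by $1$ and $E=\mathbb R^n$, the same proof gives $O(\sqrt{nT})$ without measurements.

### 4.2 An algorithm for private measurements

A learner who knew $c_t$ could play the perturbed leader of $c_1,\dots,c_t$, and would pay only for the size of the perturbation [KV05]. To do so she needs just one sample of $c_t$ plus noise. We show that $k$ private measurements can produce such a sample, if the noise is Gaussian with a suitable covariance.

**Lemma 6** *Let $q\ge2$ and let $\Gamma$ be a $q\times n$ matrix of independent standard Gaussians. There is a randomized map from $(\Gamma,\Gamma v)$ to a vector $W\in\mathbb R^n$, not otherwise depending on $v$, such that whenever $|v|^2\le q/128$ and $|f|\le1$,*
$$|\mathbf Ef(W)-\mathbf Ef(v+G)|\le2\exp\Big(-\frac{q^2}{256|v|^2}\Big).$$
*For $v=0$ the two expectations are equal.*

The proof is in Appendix B. It remains to choose the covariance. Use the coordinates of Lemma 1, with $\beta$ to be set below, and define
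$$\Phi(z)=\min_{S\succ0}\Big\{h_S(z)+\frac\beta2\ln\det(I+S^{-1})\Big\}.$$
The objective tends to infinity when an eigenvalue of $S$ tends to $0$ or $\infty$, and it is strictly convex in $S^{1/2}$. It therefore has a unique minimizer $S(z)$. Clearly $\Phi\ge h$, and taking $S=I$ gives
$$\Phi(0)\le\beta n+\tfrac12\beta n\ln2\le2\beta n.\tag{4}$$

Gaussian smoothing of $h$ is studied in [ALST14], and a covariance optimized against a log-determinant appears in portfolio selection [JOG22]. Here the optimization preserves the width bound of Lemma 1 at every $z$. Write $|c|_S=|S^{-1/2}c|$ and $\omega=3\kappa/\beta$.

**Lemma 7** *For $S=S(z)$ we have $\nabla^2h_S(z)=\beta S^{-1}(I+S)^{-1}$ and $\ell(S^{-1})\le\omega$.*

*Proof.* By (2), stationarity reads $H=\beta(S^{-1}-(I+S)^{-1})$, which is the first claim. Hence $HSH=\beta^2S^{-1}(I+S)^{-2}$. For every $s>0$,
$$\frac1s\le\frac4{s(1+s)^2}+1,$$
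as one sees by treating $s\le1$ and $s>1$ separately. So $S^{-1}\preceq(2/\beta)^2HSH+I$. By (3) and Lemma 1, $\ell(S^{-1})\le2\kappa/\beta+\kappa/\beta$. ∎

The error in Lemma 6 is small, but it recurs in every round. The next lemma provides a gain that pays for it.

**Lemma 8** *For $S=S(z)$ and $c\in\mathcal C$,*
$$c^\top\nabla h_S(z-c)\le\Phi(z)-\Phi(z-c)-\omega^{-6}\min\{1,|c|_S\}^7.$$

*Proof.* We may assume $a=|c|_S>0$. Let $\psi(s)=h_S(z-sc)$. Then $\psi(0)=\Phi(z)-\frac\beta2\ln\det(I+S^{-1})$, and $S$ is a candidate in $\Phi(z-c)$. Integration by parts gives
$$c^\top\nabla h_S(z-c)=-\psi'(1)=\psi(0)-\psi(1)-\int_0^1s\psi''(s)\,ds\le\Phi(z)-\Phi(z-c)-\int_0^1s\psi''(s)\,ds.$$

We first bound $\psi''(0)$. By (1) and Lemmas 1 and 7, $a^2+|c|^2\le\frac\pi2\cdot\frac{10}9\,\omega^2\le2\omega^2$. By Lemma 7 and the Cauchy–Schwarz inequality,
$$a^4\le\big(c^\top S^{-1}(I+S)^{-1}c\big)\big(c^\top S^{-1}(I+S)c\big)=\frac{\psi''(0)}\beta\,(a^2+|c|^2).$$
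Since $\beta\ge3/\omega$, it follows that $\psi''(0)\ge\frac32a^4/\omega^3$.

We next show that the curvature persists near $0$. Write $S^{1/2}G=-gc/a+G'$, where $g$ is a standard normal variable independent of $G'$. Then $\psi(s)=\mathbf E\,\psi_0(s+g/a)$, where $\psi_0(\tau)=\mathbf E\,h(z-\tau c+G')$. The function $\psi_0$ is convex, and its slopes lie in an interval of length $\|c\|\le1$. Its second derivative is thus a measure $\nu$ of mass at most one. With $\varphi$ the standard normal density,
$$\psi''(s)=a\int\varphi(a\tau-as)\,d\nu(\tau).$$
For $|\delta|\le1$, the inequality $(p-\delta)^2\le2p^2+2$ gives $\varphi(p-\delta)\ge0.9\,\varphi(p)^2$. By Cauchy–Schwarz, $\psi''(s)\ge0.9\,\psi''(0)^2/a$ for $0\le s\le1/a$. Therefore
$$\int_0^1s\psi''(s)\,ds\ge0.45\min\{1,a^{-2}\}\cdot\frac94\cdot\frac{a^7}{\omega^6}\ge\frac{\min\{1,a\}^7}{\omega^6}.\qquad∎$$

**Algorithm Alg3.** Let $\varepsilon\le1/(64C_0)$ be a small universal constant. Set $\beta=3\kappa/(\varepsilon k)$, so that $\omega=\varepsilon k$. Let $m=\lfloor k/2\rfloor-1$ and $q=k-m$. In round $t$, with $S=S(z_{t-1})$:

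- Choose $M\in\mathbb R^{m\times n}$ such that $|u|_S\le C_0\omega\|u\|/\sqrt{m+1}$ on $\ker M$. It exists by Lemma 7 and Proposition 1, applied to $S^{-1/2}\mathcal C$.
- Draw a fresh Gaussian matrix $\Gamma\in\mathbb R^{q\times n}$. Measure $Mc_t$ and $\Gamma S^{-1/2}c_t$.
- Let $\hat c$ minimize $|\cdot|_S$ over $\{c\in\mathcal C:Mc=Mc_t\}$. The measurements determine $\Gamma v$ for $v=S^{-1/2}(c_t-\hat c)$. Obtain $W$ from Lemma 6.
- Play $x_t=x(z_{t-1}-\hat c-S^{1/2}W)$.

All $k$ measurements are made at once, and the algorithm does not use $T$.

**Theorem 9** *For every $\mathcal P$, every $k\ge2$ and every $T$,*
$$\mathbf E\,\mathrm{Regret}_T(\mathrm{Alg3})=O\Big(\frac nk\log n\Big).$$

*Proof.* Condition on the past and on $c=c_t$, and let $z=z_{t-1}$. Privacy means that $\Gamma$ is still a standard Gaussian matrix. We claim that
$$\mathbf E\,c^\top x_t\le\Phi(z)-\Phi(z-c).\tag{5}$$

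Let $b=|v|=|c-\hat c|_S$. In the norm $|\cdot|_S$, the point $\hat c$ is the projection of the origin onto a convex set containing $c$, so $b\le|c|_S$. Since $\|c-\hat c\|\le2$ and $m+1\ge k/3$, the choice of $M$ gives
$$b\le4C_0\varepsilon\sqrt k\le\sqrt k/16.\tag{6}$$
As $q\ge k/2$, we have $b^2\le q/128$.

Apply Lemma 6 to $f(y)=c^\top\big(x(z-\hat c-S^{1/2}y)-x_0\big)$, which is bounded by one. By (2),
$$\mathbf Ef(v+G)=c^\top\nabla h_S(z-c)-c^\top x_0.$$
If $b=0$, then (5) follows from Lemma 8. Otherwise put $\lambda=k/b$. By (6), $k\le\lambda^2$ and $\min\{1,b\}\ge1/\lambda$. Also $\omega\le k$. Lemmas 6 and 8 now give
$$\mathbf E\,c^\top x_t\le\Phi(z)-\Phi(z-c)-\lambda^{-19}+2e^{-\lambda^2/1024}.$$
By (6) again, $\lambda\ge1/(4C_0\varepsilon)$. For a sufficiently small universal $\varepsilon$, the last two terms have a negative sum for all such $\lambda$. This proves (5).

Sum (5) over $t$. Using $\Phi\ge h$ and (4),
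$$\mathbf E\,\mathrm{Regret}_T\le\Phi(0)\le2\beta n=\frac{6\kappa n}{\varepsilon k}.\qquad∎$$

**Implementation.** Each round of Alg3 requires two convex programs, for $S^{1/2}$ and for $\hat c$, a subspace from Proposition 1, one sample from Lemma 6, and one linear optimization over $\mathcal P$. Our theorems assume exact measurements and exact solutions. We do not analyze running time.

### 4.3 An extension to convex costs

The deterministic algorithms also handle convex costs of which $k$ directional derivatives are known in advance.

**Corollary 10** *Suppose that the costs $f_t$ are convex and continuously differentiable, that $\nabla f_t\in\mathcal C$ on $\mathcal P$, and that the function $x\mapsto M_t\nabla f_t(x)$ is revealed before $x_t$ is chosen. Then the bounds of Theorems 2 and 5 hold for the regret with respect to $f_1,\dots,f_T$.*

*Proof.* In both theorems $F$ is convex and $\Delta F(z;v)=O(|v|^2)$ as $v\to0$, so $F$ is continuously differentiable. Fix a strictly convex norm between $\|\cdot\|$ and $2\|\cdot\|$. Let $\hat c(s)$ be the solution of $M_tc=s$ that is smallest in this norm; it depends continuously on $s$.

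By Brouwer's theorem, $x\mapsto\nabla F\big(z_{t-1}-2\hat c(M_t\nabla f_t(x))\big)$ has a fixed point $x_t\in\mathcal P$. Play it and set $c_t=\nabla f_t(x_t)$. By convexity, the regret is at most the regret for the linear costs $c_t$. The proofs apply with $\|u_t\|\le3$ in place of $\|u_t\|\le2$, after enlarging $\rho$ and $\beta$ by a factor $3/2$. ∎

## 5 Limitations of learning with prior measurements

### 5.1 Lower bounds for the three models

In this section $\mathcal P$ is symmetric, so $h(z)=\frac12\|z\|$. In the first two constructions the adversary plays vectors of $\ker M_t$ with independent random signs. The measurements are then zero, the learner's expected cost is zero, and the expected regret is $\frac12\mathbf E\|z_T\|$.

**Lemma 11** *There is a body $\mathcal P$ on which, for $T\ge n$, every algorithm with $k$ fixed measurements has expected regret $\Omega(\sqrt{nT}/k^{1/4})$.*

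*Proof.* Szarek and Tomczak-Jaegermann [ST04, Theorem 2.1, in its dual form] construct a norm on $\mathbb R^{2k}$ in which every subspace of dimension at least $k$ contains an isometric copy of $\ell_1^m$, with $m=\Omega(\sqrt k)$. For bounded $k$ one can take $m=1$. Let $K$ be the unit ball of the dual norm. Put $r=\lfloor n/(2k)\rfloor$ and
$$\mathcal P=(\tfrac12K)^r\times[-\tfrac12,\tfrac12]^{n-2kr}.\tag{7}$$
The cost norm is the sum of the norms of the blocks.

The kernel of the fixed matrix meets each of the $r$ blocks in dimension at least $k$. It therefore contains an isometric copy of $\ell_1^N$, where $N=rm=\Omega(n/\sqrt k)$ and $N\le T$. Play each of its basis vectors $\lfloor T/N\rfloor$ times with random signs, and play zero in any remaining rounds. By Khintchine's inequality, $\mathbf E\|z_T\|=\Omega(\sqrt{NT})$. ∎

**Lemma 12** *On $\mathcal P=[-\frac12,\frac12]^n$, for $T\ge n$, every algorithm with $k$ public measurements has expected regret $\Omega(\gamma\sqrt{nT})$.*

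*Proof.* Here $\|\cdot\|=\|\cdot\|_1$. By [GG84], every subspace of $\mathbb R^N$ of codimension at most $k<N$ contains a vector $v$ with
$$\|v\|_1=1,\qquad |v|^2=\Omega(\min\{1,\ln(eN/k)/k\}).$$
For $3n/4\le N\le n$ this gives $|v|^2\ge\delta\gamma^2$, with a universal $\delta\in(0,1]$.

Let $R=\gamma\sqrt{T/n}\ge\gamma$. Call coordinate $i$ *free* if $|z_{t-1,i}|\le R$. While at least $3n/4$ coordinates are free, the adversary picks such a vector $v\in\ker M_t$ supported on the free coordinates and plays $\pm v$. As soon as fewer are free, it stops and plays zero from then on. If it stops, then $\|z_T\|_1\ge nR/4=\gamma\sqrt{nT}/4$. So we may assume that it stops with probability less than $1/2$.

Let $\phi(s)=s^2/R$ for $|s|\le2R$, and $\phi(s)=4|s|-4R$ otherwise. This function is convex and at most $4|s|$. The second differences of a convex function are nondecreasing in the step length. Each active round therefore increases $\sum_i\phi(z_{t,i})$, in conditional expectation, by at least
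$$\frac1R\sum_i\min\{v_i^2,R^2\}\ge\frac{\min\{|v|^2,R^2\}}R\ge\frac{\delta\gamma^2}R.$$
The expected number of active rounds is at least $T/2$. Thus $4\,\mathbf E\|z_T\|_1\ge\delta\gamma^2T/(2R)=\delta\gamma\sqrt{nT}/2$. ∎

By Theorem 5, the cube is therefore the hardest body for public measurements, up to a universal constant.

**Lemma 13** *There is a body $\mathcal P$ on which, for $T\ge n/(2k)$, every algorithm with $k$ private measurements has expected regret $\Omega(n/k)$.*

*Proof.* Take (7) with $K=\mathbb B_{2k}$. For $t\le r$ draw $c_t$ independently and uniformly from the unit sphere of block $t$, and let the later costs be zero. The best fixed point has total cost $-r/2$.

Given $M_t$, the measurements reveal only an orthogonal projection $\Pi c_t$ within block $t$, of rank at most $k$. By symmetry, the conditional mean of $c_t$ is $\Pi c_t$. The learner's expected cost in round $t$ is therefore at least $-\frac12\mathbf E|\Pi c_t|\ge-1/(2\sqrt2)$. The expected regret is at least $\frac r2(1-1/\sqrt2)$. ∎

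### 5.2 The relation to hints and probes

The first two lower bounds use costs in the kernel of the measurements. The assumption of [HM07] that the revealed coordinate stays away from zero excludes such costs, as does the correlation promise of [DFHJ17]. Theorem 9 shows that private randomization can replace both this promise and the curvature of the decision set.

With noiseless probes, the algorithms of [BGI+23, DGLR26] play the cheapest probed point. They need only comparisons and they allow convex costs, so in these respects they are more general than Theorem 9. Their rule, however, cannot make full use of many probes. Repeat the proof of Lemma 13 with blocks of dimension $d=\lceil8\ln k\rceil$, where $k\ge2$ and $d\le n\le T$. The cheapest of $k$ points named in advance has expected cost at least $-\frac12\sqrt{2\ln k/d}\ge-\frac14$. The regret is thus $\Omega(n/\log k)$. Alg3 does better because it combines the measured values to construct a new point.

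Two gaps remain: a factor $\sqrt{\log n}$ for fixed measurements and a factor $\log n$ for private ones. In particular, we do not know whether $n/2$ private measurements give constant regret on every convex body.

## A Proof of Lemma 4

A random vector is *isotropic* if it is centered and has identity covariance. The following bound is established in [Let26, proof of Theorem 1.1].

**Proposition 4** *Every isotropic log-concave vector $\xi$ satisfies $\|\mathbf E[(v^\top\xi)\,\xi\xi^\top]\|_{\mathrm{HS}}^2\le8|v|^2$ for all $v$. Equivalently, the matrices $\tau_l=\mathbf E[\xi_l\,\xi\xi^\top]$ satisfy $\sum_l\tau_l^2\preceq8I$.*

*Proof of Lemma 4.* The inequality is trivial with factor $1$, so it suffices to obtain the factor $O(\sqrt{\ln(en/k)/k})$. We may assume that $Y$ is isotropic. Let $K=\{v:\|v^\top Y\|_{L_\infty}\le1\}$. We must find a section of $K$ with small Euclidean radius.

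Run Eldan's stochastic localization [Eld13, Section 2] from the law of $Y$, driven by a Brownian motion $B_t$. It produces log-concave probability measures with the same support, whose means $a_t$ and covariances $A_t\succ0$ satisfy $a_0=0$, $A_0=I$ and
$$da_t=A_t^{1/2}dB_t,\qquad dA_t=\sum_lA_t^{1/2}\tau_lA_t^{1/2}\,dB_{t,l}-A_t\,dt.$$
Here the $\tau_l$ are the matrices of Proposition 4 for $A_t^{-1/2}(X-a_t)$, with $X$ drawn from the measure at time $t$.

Let $p=\lceil\ln(64C_0^2n/k)\rceil$. By Itô's formula, the drift of $\operatorname{tr}A_t^{-p}$ is
$$p\operatorname{tr}A_t^{-p}+\frac p2\sum_l\sum_{j=0}^p\operatorname{tr}\big(A_t^{-j}\tau_lA_t^{-(p-j)}\tau_l\big).$$
By the weighted arithmetic–geometric mean inequality in an eigenbasis of $A_t$, each trace in the double sum is at most $\operatorname{tr}(A_t^{-p}\tau_l^2)$. By Proposition 4 the drift is at most $(p+4p(p+1))\operatorname{tr}A_t^{-p}\le9p^2\operatorname{tr}A_t^{-p}$. So $e^{-9p^2t}\operatorname{tr}A_t^{-p}$ is a nonnegative local supermartingale, and
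$$\mathbf E\operatorname{tr}A_t^{-p}\le ne^{9p^2t}.$$
Let $\Pi_t$ be the projection onto the eigenvectors of $A_t$ with eigenvalue below $1/4$. For $t\le t_0=1/(27p)$,
$$\mathbf E\operatorname{tr}\Pi_t\le4^{-p}ne^{p/3}\le ne^{-p}\le k/(64C_0^2).$$

Put $r=8C_0/\sqrt{t_0k}$. Let $g$ be the support function of $K\cap r\mathbb B_n$, and let $N_t=\int_0^t(A_s^{1/2}+\Pi_s)\,dB_s$. The function $U(t,x)=\mathbf E\,g(x+\frac12\sqrt{t_0-t}\,G)$ is convex in $x$, and $(A_t^{1/2}+\Pi_t)^2\succeq I/4$. By Itô's formula, $U(t,N_t)$ is a submartingale.

Moreover, $g(a_{t_0})\le1$ because $a_{t_0}$ lies in the support of $Y$. Since $g$ is subadditive and $g\le r|\cdot|$,
$$\frac{\sqrt{t_0}}2\,w(K\cap r\mathbb B_n)\le\mathbf E\,g(N_{t_0})\le1+r\,\mathbf E\Big|\int_0^{t_0}\Pi_t\,dB_t\Big|\le1+\frac{r\sqrt{t_0k}}{8C_0}=2.$$
Proposition 1 gives a subspace $E$ of codimension at most $k$ in which $K\cap r\mathbb B_n$ has radius at most $4C_0/\sqrt{t_0k}=r/2$. By convexity, $K\cap E$ itself has radius at most $r/2=O(\sqrt{\ln(en/k)/k})$. ∎

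## B Proof of Lemma 6

*Proof.* Let $(\theta,\phi)$ be a uniformly random orthonormal pair in $\mathbb R^q$, and let $\sigma$ be the uniform measure on the unit sphere. For $y\in\mathbb R^q$ define
$$p(\theta\mid y)=\mathbf E_\phi\,e^{(\theta+i\phi)^\top y}=e^{\theta^\top y}\,\mathbf E_\phi\cos(\phi^\top y),$$
where $\mathbf E_\phi$ is conditional on $\theta$. This signed kernel has three properties.

*It has total mass one.* Since $(\theta+i\phi)^\top(\theta+i\phi)=0$, the exponential is harmonic in $y$. Hence $y\mapsto\int p(\theta\mid y)\,d\sigma(\theta)$ is harmonic and rotation invariant. By the mean value property it equals its value at the origin, which is $1$.

*It is nonnegative for $|y|\le q/4$.* If $q\le6$, then $|y|<\pi/2$ and every cosine is positive. For $q>6$, the average cosine is a positive multiple of $s^{-\nu}J_\nu(s)$. Here $J_\nu$ is the Bessel function of order $\nu=(q-3)/2\ge q/4$, and $s\le|y|$ is the length of the component of $y$ orthogonal to $\theta$. The first positive zero of $J_\nu$ exceeds $\nu$ [Wat44, §15.3].

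*It reproduces the shifted Gaussian exactly.* For a fixed orthonormal pair, $\Gamma^\top\theta$ and $\Gamma^\top\phi$ are independent standard Gaussian vectors. By Fubini's theorem,
$$\mathbf E_\Gamma\int f(\Gamma^\top\theta)\,p(\theta\mid\Gamma v)\,d\sigma(\theta)=\mathbf E\big[f(G)e^{v^\top G}\big]\;\mathbf E\big[e^{iv^\top G}\big]=\mathbf Ef(v+G).\tag{8}$$

We can now define the map. Given $\Gamma$ and $y=\Gamma v$, draw $\theta$ with density $p(\cdot\mid y)$ if $|y|\le q/4$, and uniformly otherwise. Return $W=\Gamma^\top\theta$. For $v=0$, the vector $W$ is exactly a standard Gaussian.

Suppose that $v\ne0$. The expectation $\mathbf Ef(W)$ differs from (8) only through the event $|y|>q/4$. Since
$$\int|p(\theta\mid y)|\,d\sigma\le\int e^{\theta^\top y}\,d\sigma\le e^{|y|^2/(2q)},$$
the difference is at most $2\,\mathbf E\big[e^{|y|^2/(2q)};\ |y|>q/4\big]$.

Write $|y|^2=|v|^2Z$, where $Z$ is chi-squared with $q$ degrees of freedom. Put $L=q^2/(16|v|^2)$, so that $L\ge8q$. As $|v|^2/(2q)\le1/8$, the difference is at most
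$$2\,\mathbf E\big[e^{Z/8};\ Z>L\big]\le2e^{-L/8}\,\mathbf E\,e^{Z/4}=2e^{-L/8}\,2^{q/2}\le2e^{-L/16}=2\exp\Big(-\frac{q^2}{256|v|^2}\Big).\qquad∎$$
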